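\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathsf{Pr}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\err}{\mathsf{err}}
\newcommand{\counting}{M_{\mathsf{count}}}
\newcommand{\near}{R^{\mathsf{near}}}
\newcommand{\far}{R^{\mathsf{far}}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Monotonicity matters: The Fine-grained Limit of Gaussian Factorization Mechanisms for Monotone Private Counting, and a Counter Beyond It}
\author{Claude}
\date{Autonomous unpublished manuscript}

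\begin{document}
\maketitle

\begin{abstract}
A running count never decreases, but the estimates of a private counter usually do. We study the cost of forbidding this for binary streams of length $T$ that are fixed in advance, under $\mu$-Gaussian differential privacy, with $\mu$ fixed and $T\to\infty$. The square-root factorization of Fichtenberger, Henzinger and Upadhyay has root-mean-square error at most $(\frac1\pi+o(1))\ln(T)/\mu$ in every round. We show that no nondecreasing counter computed online from a fixed set of linear measurements with Gaussian noise comes close to this. Over all such measurements and all online post-processing, the optimal error in the worst round is $(\frac1{\sqrt2\pi}+o(1))\ln^{3/2}(T)/\mu$. The proof also shows that the leading constant $\sqrt2/\pi$ in the $\ell_\infty$ bound of Fichtenberger et al.\ is optimal among Gaussian factorization mechanisms. We then remove the loss with a data-dependent mechanism. It publishes the exact running count of a synthetic bit stream, and its root-mean-square error is again at most $(\frac1\pi+o(1))\ln(T)/\mu$ in every round. Thus, for monotone counting, Gaussian factorization mechanisms are suboptimal by a factor $\Omega(\sqrt{\ln T})$, however they are post-processed.
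\end{abstract}

\tableofcontents

\section{Introduction}

Consider a health agency that publishes the cumulative number of positive tests and protects the patients by differential privacy. Readers expect the total to go up or stay where it is. So does any system that acts on the increments, for instance by shipping one treatment for each reported case. An estimate that is too high cannot be withdrawn later.

The underlying task is \emph{binary counting under continual observation}, introduced by Dwork, Naor, Pitassi and Rothblum~\cite{DNPR} and by Chan, Shi and Song~\cite{CSS}. The latter already asked for \emph{consistent} counters, whose output grows by $0$ or $1$ in each round. They obtained one by greedily tracking a noisy counter. This preserves the largest error over all rounds. It need not preserve the much smaller error in a given round, because the tracker retains earlier excursions of the noise.

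Fichtenberger, Henzinger and Upadhyay~\cite{FHU} gave fine-grained bounds for counting by factoring the counting matrix into two copies of its square root. With noise multiplier $1/\mu$, their counter has standard deviation about $\frac1\pi\ln(T)/\mu$ in a given round, and error at most about $\frac{\sqrt2}\pi\ln^{3/2}(T)/\mu$ over all rounds. They name monotonicity and smoothness of the output as goals for an interpretable counter. What their mechanism provides is a monotone and smooth \emph{variance}; the published count still moves in both directions. This leaves the following question.
\begin{quote}
\emph{Can the fine-grained accuracy of the square-root factorization be kept when the published count may never decrease?}
\end{quote}

\noindent\textbf{Our contributions.}
For Gaussian factorization mechanisms the answer is no, whatever the factorization and the online post-processing. The error in a single round must grow to order $\ln^{3/2}T$, and we find its exact leading constant. For general mechanisms the answer is yes. We construct a consistent counter that keeps both leading constants of~\cite{FHU} at the same level of privacy.

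\smallskip
\noindent\textbf{Organization.}
We first state the problem and the results and outline the ideas. Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:alarm} and~\ref{sec:monotone} prove the bounds for linear mechanisms, and Section~\ref{sec:counter} builds the consistent counter.

\subsection{The Formal Problem}

The input is a stream $x\in\{0,1\}^T$, fixed in advance, and $T$ is known. Two streams are neighbors if they differ in one bit. Let $S_t=S_t(x)=\sum_{i\le t}x_i$, so that $(S_t)_t=\counting x$ for the lower-triangular all-ones matrix $\counting$. A counter $\mathcal A$ outputs $a_t\in\R$ after reading $x_1,\dots,x_t$. It is \emph{monotone} if $a_1\le\dots\le a_T$ almost surely on every stream. It is \emph{consistent} if $a_t-a_{t-1}\in\{0,1\}$ for all $t$, where $a_0=0$. Its \emph{fixed-round error} is
\[
\err(\mathcal A)=\max_{x\in\{0,1\}^T}\ \max_{t\le T}\ \big(\E(a_t-S_t)^2\big)^{1/2}.
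\]

We measure privacy by $\mu$-Gaussian differential privacy ($\mu$-GDP)~\cite{DRS}. This asks for every $(\epsilon,\delta)$ guarantee that the Gaussian mechanism with noise multiplier $1/\mu$ has. So $1/\mu$ plays the role of $C_{\epsilon,\delta}$ in~\cite{FHU}. Throughout, $\mu>0$ is fixed and $T\to\infty$.

\begin{definition}[Linear Gaussian counter]\label{def:linear}
A \emph{measurement scheme} is a fixed real matrix $R$ with $T$ columns, each of Euclidean norm at most $\mu$, and with finitely many rows. Each row has a \emph{release time} $s\in\{1,\dots,T\}$ and vanishes in all columns $i>s$. The \emph{view} in round $t$ consists of the entries of $Rx+g$ with release time at most $t$, where $g$ is a standard Gaussian vector, together with an independent random seed.

A counter is \emph{linear Gaussian} if each $a_t$ is a measurable function of the view in round $t$. An \emph{alarm} is a random time $\tau\in\{1,\dots,T,\infty\}$ such that the view in round $t$ determines whether $\tau\le t$.
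\end{definition}

Only the measurements are linear here, and the post-processing is arbitrary. Every such counter is $\mu$-GDP. The class contains the Gaussian binary tree mechanism with any online use of its noisy nodes.

It also contains every $\mu$-GDP \emph{Gaussian factorization mechanism}, by which we mean a mechanism that outputs $\counting x+Z$ for a centered Gaussian vector $Z$ whose law does not depend on $x$. Indeed, privacy and the invertibility of $\counting$ force the covariance of $Z$ to be nonsingular. Write it as $LL^\top$ with $L$ lower triangular, and put $R=L^{-1}\counting$. The first $t$ outputs and the first $t$ entries of $Rx+g$ then determine each other, and $\mu$-GDP says that the columns of $R$ have norm at most $\mu$.

\subsection{Our Results}

The leading term of the $\ell_\infty$ bound in~\cite[Theorem 2]{FHU}, at constant failure probability, is
\begin{equation}\label{eq:kT}
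k_T=\frac{\sqrt2}{\pi}\cdot\frac{\ln^{3/2}T}{\mu}.
\end{equation}

\noindent\textbf{1. The limit of linear measurements.}
Our main technical result says that no alarm reliably notices that the stream has started until almost $k_T$ ones have arrived. We write $\pr_x$ for probabilities on input $x$, and $\pr_0$ for the all-zero stream.

\begin{theorem}[Lower bound for alarms]\label{thm:alarm}
For every $\mu>0$ and $\eta\in(0,1)$ there are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. For every measurement scheme and every alarm $\tau$ there are a round $t$ and a stream $x\in\{0,1\}^T$ with
\[
S_t(x)\ge(1-\eta)k_T\qquad\text{and}\qquad \pr_x[\tau\le t]\le\pr_0[\tau\le t]+T^{-c}.
\]
\end{theorem}

This holds although $S_t$ can be estimated to within $O(\ln T)$ in any one round. The difficulty is that a reading of size $(1-\eta)k_T$ also occurs somewhere on the zero stream. A monotone counter cannot afford to believe it, because it could not take the value back.

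\begin{theorem}[Exact constant for monotone linear Gaussian counters]\label{thm:monotone}
Fix $\mu>0$. The infimum of $\err(\mathcal A)$ over all monotone linear Gaussian counters is
\[
\Big(\frac1{\sqrt2\,\pi}+o(1)\Big)\frac{\ln^{3/2}T}{\mu}.
\]
The lower bound holds even for $\max_{x,t}\E|a_t-S_t|$. The upper bound is attained by a shifted running maximum of the square-root mechanism.
\end{theorem}

Theorem~\ref{thm:alarm} also shows that no other factorization improves the leading constant in the $\ell_\infty$ bound of~\cite{FHU}. No monotonicity is assumed here.

\begin{corollary}\label{cor:linfty}
Fix $\mu>0$ and $\eta\in(0,1)$. Every $\mu$-GDP Gaussian factorization mechanism satisfies $\pr[\norm Z_\infty>(1-\eta)k_T]\ge\frac12-o(1)$.
\end{corollary}

\noindent\textbf{2. A counter beyond this limit.}
The loss disappears if the measurements may depend on the data.

\begin{theorem}[Consistency at no cost in the leading constants]\label{thm:counter}
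Fix $\mu>0$. For all sufficiently large $T$ there is a consistent $\mu$-GDP counter $\mathcal A$ with
\[
\err(\mathcal A)\le\Big(\frac1\pi+O\big((\ln\ln T)^{-1/3}\big)\Big)\frac{\ln T}{\mu}.
\]
On every stream it also satisfies $\max_t|a_t-S_t|\le(1+o(1))k_T$ with probability at least $1-4/\ln T$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Leading term of $\mu\cdot\err$ for fixed $\mu$ and $T\to\infty$.}
\smallskip
\begin{tabular}{llll}
\toprule
Mechanisms & Output & Fixed-round error & Reference\\
\midrule
Gaussian factorization & unconstrained & $\frac1\pi\ln T$ (optimal in the class) & \cite{Mathias,FHU}\\[2pt]
Linear Gaussian & monotone & $\frac1{\sqrt2\pi}\ln^{3/2}T$ (optimal in the class) & Theorem~\ref{thm:monotone}\\[2pt]
Data-dependent & consistent & at most $\frac1\pi\ln T$ & Theorem~\ref{thm:counter}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Comparison with earlier work.}
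Without monotonicity, the best fixed-round error of a Gaussian factorization mechanism is $1/\mu$ times the completely bounded norm of $\counting$. This norm is $\frac1\pi\ln T+O(1)$~\cite{Mathias}. Work after~\cite{FHU} treats the error averaged over rounds~\cite{HUU}, sharpens the additive term (see for example~\cite{HKU}), and equalizes the variance of the tree mechanism~\cite{AP}. These results do not constrain the path of the output.

For arbitrary mechanisms, Bairaktari, Dahl and Larsen~\cite{BDL} proved that the expected $\ell_\infty$ error under approximate privacy is $\Omega(\ln^{3/2}T)$. Harrison and Leeman~\cite{HL} obtained tight orders for further privacy regimes and for squared error. These bounds apply to a larger class than Corollary~\ref{cor:linfty}, but they do not identify the constant. They also hold when the whole stream is known in advance. Theorem~\ref{thm:monotone} concerns one prescribed round, where error $O(\ln T)$ is otherwise possible, and its proof depends on the release being online.

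The closest lower bound is due to Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS}. For small $\delta$ they prove an $\Omega(\ln T)$ bound for any private algorithm that must signal online when a count passes a threshold. Theorem~\ref{thm:alarm} shows that Gaussian linear measurements need order $\ln^{3/2}T$ for this task.

The closest algorithm is that of Dwork, Naor, Reingold and Rothblum~\cite{DNRR}. They partition the stream with the sparse vector technique and run a counter on the segment sums, and we use the same architecture. Their partition delays about $\ln(T)/\epsilon$ ones when it is given budget $\epsilon$. Used directly, it would cost a constant factor, either through the delay or through the budget. To our knowledge, neither the separation nor the constants above were known.

\begin{remark}[Scope]
The lower bounds assume Gaussian noise and a fixed matrix $R$. They concern the worst round, not the average over rounds. Theorem~\ref{thm:counter} is asymptotic, and its lower-order term decays slowly. We do not claim a gain at practical stream lengths, or privacy for adaptively chosen streams.
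\end{remark}

\subsection{Our Technical Contribution}

\noindent\textbf{1. Hiding a stream from an alarm.}
On the zero stream, an alarm rings during the $w$ rounds before a typical round $t$ with probability about $w/T$ at most. A Gaussian shift of squared norm somewhat below $2\ln(T/w)$ leaves this event unlikely. We therefore look for a large nonnegative input that obeys such a bound at every distance $w$ from $t$.

The input has density proportional to $1/u$ at distance $u$ from $t$. The hard streams of~\cite{CLNSS} also crowd geometrically towards one point. The same kernel, with Hilbert's constant $\pi$, drives the lower bound for quantum ordered search~\cite{HNS}. To obtain the exact constant for every $R$, we cut $1/u$ into compactly supported pieces that are nonnegative and have nonnegative sine transforms. Each piece is then scaled according to the budget that $R$ spends on it.

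\smallskip
\noindent\textbf{2. Passing to bits.}
This input is fractional. Random rounding can add squared norm of order $\ln^{3/2}T$, far above the $\ln T$ that we can afford. We split each column of $R$ by release time. The entries released late have little mass on average. Those released early may have a lot, but they sit at unpredictable places, and a second-moment computation shows that the alarm cannot use them.

\smallskip
\noindent\textbf{3. A partition with small delay and small budget.}
Our variant of the sparse vector technique compares a soft maximum of the past counts with one noisy threshold. Its pure privacy parameter is large, which makes the delay $o(\ln T)$. Yet its outputs on neighboring streams are very close in total variation. Together these two facts give $o(1)$-GDP, so almost the whole budget remains for the square-root mechanism. We make a constant fraction of the segments contain ones, and likewise zeros. A long constant run then produces few new noise values, and greedy tracking becomes harmless.

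\section{Notations and Preliminaries}\label{sec:prelim}

We write $\ell=\ln T$ and use $\norm\cdot$ for the Euclidean norm. We need the following characterization and facts from Dong, Roth and Su~\cite{DRS}. For a standard normal variable $g$, let
\begin{equation}\label{eq:delta}
\delta_\mu(\epsilon)=\E\big(1-e^{\epsilon-\mu^2/2-\mu g}\big)_+ .
\end{equation}
A mechanism is $\mu$-GDP if and only if it is $(\epsilon,\delta_\mu(\epsilon))$-differentially private for all $\epsilon\ge0$. Adding standard Gaussian noise to a statistic of Euclidean sensitivity $\Delta$ is $\mu$-GDP if and only if $\Delta\le\mu$. Post-processing preserves $\mu$-GDP. Finally, if a $\nu$-GDP mechanism is followed by one that is $\mu_1$-GDP for each fixed output of the first, then the pair is $\sqrt{\nu^2+\mu_1^2}$-GDP.

\paragraph{The square-root mechanism.}
Let $f(k)=4^{-k}\binom{2k}k$ for $k\ge0$ and $f(k)=0$ for $k<0$. The matrix $Q[i,j]=f(i-j)$ satisfies $Q^2=\counting$, and $f(k)^2\le1/(\pi k)$ for $k\ge1$~\cite{FHU}. Hence
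\[
\Psi_n:=\sum_{k=0}^{n-1}f(k)^2\le2+\frac{\ln n}{\pi}.
\]
The square-root mechanism with parameter $\mu$ draws one standard Gaussian vector $g\in\R^T$ and adds $Z=\mu^{-1}\sqrt{\Psi_T}\,Qg$ to the prefix sums. It is $\mu$-GDP for real inputs that differ by at most $1$ in one coordinate. With $Z_0=0$,
\begin{equation}\label{eq:sqrt}
\E Z_i^2\le\Psi_T^2/\mu^2,\qquad \E(Z_{i+d}-Z_i)^2\le2\Psi_T\Psi_d/\mu^2 .
\end{equation}
For the second bound, note that $f$ decreases on $k\ge0$. So two rows of $Q$ at distance $d$ have squared distance at most $\Psi_d+\sum_{k\ge0}(f(k)-f(k+d))^2\le\Psi_d+\sum_{k\ge0}(f(k)^2-f(k+d)^2)=2\Psi_d$.

\paragraph{Gaussian shifts.}
Let $\cN_y$ be the joint law of $y+g$ and an independent seed. The next two changes of measure are standard.

\begin{lemma}\label{lem:shift}
Let $A$ be an event.
\begin{enumerate}
\item[(a)] If $\cN_y(A)\le e^{-a^2/2}$ and $\norm d<a$, then $\cN_{y+d}(A)\le e^{-(a-\norm d)^2/2}$.
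\item[(b)] If $V,V'$ are independent copies of a random vector with finitely many values, then
$\big(\E\,\cN_{y+V}(A)\big)^2\le\cN_y(A)\,\E e^{\langle V,V'\rangle}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $\cN_{y+d}$ with respect to $\cN_y$ has $L^q$ norm $e^{(q-1)\norm d^2/2}$. For $d\ne0$, H\"older's inequality with $q=a/\norm d$ gives (a). The density of the mixture $\E\,\cN_{y+V}$ has second moment $\E e^{\langle V,V'\rangle}$, so the Cauchy--Schwarz inequality gives (b).
\end{proof}

\section{Proof of Theorem~\ref{thm:alarm}}\label{sec:alarm}

Fix $R$ and $\tau$, and let $m=\lceil4/\eta\rceil$. In this section all asymptotic notation depends only on $m$ and $\mu$, and $T$ is sufficiently large. The index $j$ ranges over $1,\dots,m-1$. Put
\[
w_0=0,\qquad w_j=\lfloor T^{j/m}\rfloor,\qquad v_j=\lceil\ell^{10}T^{(j-1)/m}\rceil .
\]

\subsection{Cutting the kernel $1/u$}

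\begin{lemma}\label{lem:kernel}
There are nonnegative, nonincreasing sequences $h_j(u)$, $u\ge1$, such that
\begin{enumerate}
\item[(a)] $h_j(u)=0$ for $u\ge w_j$, $\ h_j(1)\le2/v_j$, and $\sum_jh_j(u)\le1/u$;
\item[(b)] $\sum_uh_j(u)=(1+o(1))\ell/m$;
\item[(c)] $\sum_j\big|2\sum_uh_j(u)\sin(u\omega)\big|\le\pi$ for all real $\omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $n\ge2$ let $q_n(u)=2(n-u)_+/(n^3-n)$, and set $h_j=\sum_{v_j<n\le w_j}q_n$. We have $q_n(1)=\frac2{n(n+1)}$ and $\sum_{u\ge1}q_n(u)=\frac1{n+1}$. Since $\frac2{n^3-n}=\frac1{n(n-1)}-\frac1{n(n+1)}$, we also have
\[
\sum_{n\ge2}q_n(u)=\sum_{k\ge u}\ \sum_{n>k}\frac2{n^3-n}=\sum_{k\ge u}\frac1{k(k+1)}=\frac1u .
\]
These identities give (a) and (b).

For (c) it suffices to take $0<\omega<\pi$. The classical Fej\'er--Luk\'acs sum satisfies
\[
\sum_{u=1}^{n-1}(n-u)\sin(u\omega)=\frac{n\sin\omega-\sin(n\omega)}{4\sin^2(\omega/2)}\ge0,
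\]
because $|\sin(n\omega)|\le n\sin\omega$. So every $q_n$ has a nonnegative sine transform. As $N\to\infty$, the sequence $\sum_{n\le N}q_n$ tends to $(1/u)_u$ in Euclidean norm. Its sine transform therefore tends in $L^2(0,\pi)$ to $\sum_u\sin(u\omega)/u=(\pi-\omega)/2$. These transforms are continuous and increase with $N$, so each is at most $\pi/2$. The $h_j$ use disjoint sets of indices $n$, and (c) follows.
\end{proof}

Extend $h_j$ to an odd function on $\mathbb Z$. Let $\cT=\{w_{m-1},\dots,T-w_{m-1}\}$, so that $|\cT|=(1-o(1))T$. For $t\in\cT$ define $H_{j,t}\in\R^T$ by $H_{j,t}[i]=h_j(t-i)$. Its negative entries lie after round $t$, so the rows released by round $t$ do not see them.

\subsection{Choosing the round}

Let $K=\ell^3$. For $t\in\cT$ and $i<t$, call $t-i$ the \emph{lag} of $i$. Restrict column $i$ of $R$ to the rows released by round $t$, and write the result as $\near_i+\far_i$. Here $\near_i$ keeps the rows with release time in $[i,\,i+(t-i)/K]$, and $\far_i$ keeps the later ones. Both depend on $t$. Define
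\begin{align*}
b_j(t)&=\norm{RH_{j,t}}^2/(\pi\mu)^2,\\
\zeta_j(t)&=\text{the squared norm of $RH_{j,t}$ on the rows released in $(t-w_{j-1},t]$},\\
\phi(t)&=\sum_{i<t}\|\far_i\|^2/(t-i),\\
p_j(t)&=\pr_0[t-w_j<\tau\le t].
\end{align*}

\begin{lemma}\label{lem:round}
There is a round $t\in\cT$ such that $\sum_jb_j(t)\le1+o(1)$, $\ \phi(t)\le2\ell^{1/4}$, and, for all $j$,
\[
\zeta_j(t)\le2\ell^{-2},\qquad p_j(t)\le2\ell\,T^{j/m-1}.
\]
\end{lemma}
\begin{proof}
We bound the average of each quantity over $t\in\cT$.

\emph{The $b_j$.} For a row $r$ of $R$, the number $\langle r,H_{j,t}\rangle$ is the convolution $(r*h_j)(t)$. By Lemma~\ref{lem:kernel}(c), the Fourier transforms satisfy $\sum_j|\widehat h_j|^2\le\pi^2$. Parseval's identity gives $\sum_{j,t}\langle r,H_{j,t}\rangle^2\le\pi^2\norm r^2$. The squared norms of the rows add up to at most $\mu^2T$. So $\sum_jb_j$ has average at most $1+o(1)$.

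\emph{The $\zeta_j$.} We have $\zeta_1=0$. For $j\ge2$, divide $\cT$ into intervals with lengths between $B$ and $2B$, where $B=\lceil\ell^5w_{j-1}\rceil$. Since $h_j$ is nonincreasing on $u\ge1$, we have $\norm{H_{j,t+1}-H_{j,t}}_1\le4h_j(1)\le8/v_j$. Also $\norm{Ry}\le\mu\norm y_1$ for all $y$. So if $t_0$ is the first round of the interval that contains $t$, then
\[
\norm{RH_{j,t}-RH_{j,t_0}}\le16\mu B/v_j=O(\ell^{-5}),\qquad \norm{RH_{j,t_0}}=O(\ell).
\]
A given row is released in $(t-w_{j-1},t]$ for at most $w_{j-1}$ values of $t$. Hence the average of $\zeta_j$ on each interval is $O(\ell^2w_{j-1}/B+\ell^{-10})=O(\ell^{-3})$.

\emph{The function $\phi$.} An entry of column $i$ with release time $i+d$ belongs to $\far_i$ only if $d\le t-i<Kd$. The weights $1/(t-i)$ over these $t$ add up to at most $1+\ln K$. So $\sum_t\phi(t)\le\mu^2T(1+\ln K)$, and $\phi$ has average $O(\ln\ell)$.

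\emph{The $p_j$.} Each value of $\tau$ is counted for at most $w_j$ rounds $t$, so $\sum_tp_j(t)\le w_j$.

It follows that
\[
\sum_jb_j(t)+\ell^2\sum_j\zeta_j(t)+\ell^{-1/4}\phi(t)+\sum_j\frac{T\,p_j(t)}{\ell\,w_j}
\]
has average at most $1+o(1)$. All its terms are nonnegative, so a round that minimizes it has the stated properties.
\end{proof}

Fix this round $t$ and drop it from the notation. Let $R_t$ consist of the rows released by round $t$.

\subsection{A fractional stream}

Set
\[
\beta_j=b_j+m^{-2},\qquad c_j=\frac1{\pi\mu}\sqrt{\frac{2(1-1/m)\,\ell}{m\,\beta_j}}=O(\sqrt\ell).
\]
Define $\bar x_i=\sum_jc_jh_j(t-i)$ for $i<t$, and $\bar x_i=0$ for $i\ge t$. By Lemma~\ref{lem:kernel}(a), $\bar x$ is supported on $(t-w_{m-1},t)$, and
\begin{equation}\label{eq:density}
0\le\bar x_{t-u}\le O(\sqrt\ell)\cdot\min\{1/u,\ \ell^{-10}\}.
\end{equation}
In particular $\bar x\in[0,1]^T$ and $\norm{\bar x}_1=O(\ell^{3/2})$.

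Lemma~\ref{lem:round} gives $\sum_j\beta_j\le1+1/m$. By convexity, $\sum_j\beta_j^{-1/2}\ge(m-1)^{3/2}(1+1/m)^{-1/2}$. Together with Lemma~\ref{lem:kernel}(b), this yields
\begin{equation}\label{eq:mass}
\norm{\bar x}_1\ge(1-o(1))\frac{(1-1/m)^2}{\sqrt{1+1/m}}\,k_T\ge(1-3/m)\,k_T .
\end{equation}

The view, and hence $\pr_{\bar x}$, is defined for fractional inputs as well. Let $A=\{t-w_{m-1}<\tau\le t\}$.

\begin{lemma}\label{lem:fractional}
$\pr_{\bar x}[A]\le T^{-\Omega(1)}$.
\end{lemma}
\begin{proof}
Let $U_j=R_tH_{j,t}$. The rows of $R_t$ vanish after column $t$, so $R_t\bar x=\sum_jc_jU_j$. The vector $U_j$ is supported on the rows released in $(t-w_j,t]$, and $\norm{U_j}^2\le(\pi\mu)^2b_j=O(1)$. For $i<j$ it follows that $|\langle U_i,U_j\rangle|\le\norm{U_i}\sqrt{\zeta_j}=O(1/\ell)$. Therefore
\begin{equation}\label{eq:energy}
\Big\|\sum_{i=j}^{m-1}c_iU_i\Big\|^2\le(\pi\mu)^2\sum_{i=j}^{m-1}c_i^2b_i+O(1)\le2\Big(1-\frac1m\Big)\Big(1-\frac jm\Big)\ell+O(1).
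\end{equation}

The event $A$ is the union of the events $A_j=\{t-w_j<\tau\le t-w_{j-1}\}$. The event $A_j$ depends only on the seed and on the rows released by round $t-w_{j-1}$. On these rows $U_1,\dots,U_{j-1}$ vanish. So \eqref{eq:energy} bounds the squared norm of the shift that $\bar x$ causes there. On the other hand,
\[
\pr_0[A_j]\le p_j\le e^{-a^2/2}\quad\text{with}\quad a^2=2(1-j/m)\ell-2\ln(2\ell).
\]
Thus $a$ exceeds the norm of the shift by $\Omega(\sqrt\ell)$. Lemma~\ref{lem:shift}(a) gives $\pr_{\bar x}[A_j]\le T^{-\Omega(1)}$, and we sum over $j$.
\end{proof}

\subsection{A binary stream}

\begin{lemma}\label{lem:rounding}
There is a stream $x\in\{0,1\}^T$, supported on $(t-w_{m-1},t)$, with $\norm x_1\ge\norm{\bar x}_1-\ell$ and $\pr_x[A]\le T^{-\Omega(1)}$.
\end{lemma}
\begin{proof}
For positions $i,i'<t$ let $\Delta(i,i')=\big|\ln\frac{t-i}{t-i'}\big|$, which is a metric. If $i$ has lag $u$, then $\near_i$ is supported on release times in $[t-u,\,t-u(1-1/K)]$. Since $-\ln(1-1/K)\le2/K$,
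\begin{equation}\label{eq:near}
|\langle\near_i,\near_{i'}\rangle|\le\mu^2\cdot\mathbf 1[\Delta(i,i')\le2/K].
\end{equation}
At most $1+O(u/K)$ positions lie within distance $4/K$ of $i$, and all have lag $\Theta(u)$. So \eqref{eq:density} gives
\begin{equation}\label{eq:ball}
\sum_{i':\ \Delta(i,i')\le4/K}\bar x_{i'}=O(\sqrt\ell)\,(\ell^{-10}+1/K)=O(\ell^{-5/2}).
\end{equation}

Let $X$ have independent Bernoulli coordinates with means $\bar x_i$. Then $R_tX=R_t\bar x+V(X)+W(X)$, where
\[
V(X)=\sum_{i<t}X_i\near_i,\qquad W(X)=\sum_{i<t}(X_i-\bar x_i)\far_i-\sum_{i<t}\bar x_i\near_i .
\]
Call $X$ \emph{good} if
\begin{enumerate}
\item[(i)] $\big|\norm X_1-\norm{\bar x}_1\big|\le\ell$;
\item[(ii)] any two distinct ones of $X$ are at distance $\Delta>4/K$;
\item[(iii)] $\norm{W(X)}^2\le\ell^{4/5}$.
\end{enumerate}
Each condition holds with probability $1-o(1)$. For (i), the variance of $\norm X_1$ is $O(\ell^{3/2})$. For (ii), the expected number of violating pairs is $\norm{\bar x}_1\cdot O(\ell^{-5/2})=O(1/\ell)$ by \eqref{eq:ball}. For (iii), independence and \eqref{eq:density}, \eqref{eq:near}, \eqref{eq:ball} give
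\[
\E\norm{W(X)}^2\le\sum_{i<t}\bar x_i\|\far_i\|^2+\Big\|\sum_{i<t}\bar x_i\near_i\Big\|^2\le O(\sqrt\ell)\,\phi+O(1/\ell)=O(\ell^{3/4}),
\]
and Markov's inequality applies.

Fix a good $X$, and let $J$ be the set of positions within distance $2/K$ of a one of $X$. By (ii), each position of $J$ is that close to exactly one such one. So for an independent copy $X'$ of the unconditioned stream, \eqref{eq:near} gives $\langle V(X),V(X')\rangle\le\mu^2\sum_{i\in J}X_i'$. By (i) and \eqref{eq:ball} we have $\sum_{i\in J}\bar x_i=O(1/\ell)$. Hence
\[
\E_{X'}\,e^{\langle V(X),V(X')\rangle}\le\exp\Big((e^{\mu^2}-1)\sum_{i\in J}\bar x_i\Big)=1+o(1).
\]
After conditioning $X'$ on being good, this expectation is still at most $2$.

Now apply Lemma~\ref{lem:shift}(b) with $y=R_t\bar x$ and with $X$ conditioned on being good. It shows that some good $x$ in the support of $X$ satisfies
\[
\cN_{R_t\bar x+V(x)}(A)\le\sqrt{2\,\pr_{\bar x}[A]}\le T^{-\Omega(1)},
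\]
where the last step is Lemma~\ref{lem:fractional}. The remaining shift $W(x)$ has norm at most $\ell^{2/5}=o(\sqrt\ell)$. So Lemma~\ref{lem:shift}(a) gives $\pr_x[A]=\cN_{R_tx}(A)\le T^{-\Omega(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alarm}]
Take $x$ from Lemma~\ref{lem:rounding}. By \eqref{eq:mass}, $S_t(x)\ge(1-3/m)k_T-\ell\ge(1-\eta)k_T$. The stream $x$ is zero up to round $t-w_{m-1}$. Therefore
\[
\pr_x[\tau\le t]=\pr_0[\tau\le t-w_{m-1}]+\pr_x[A]\le\pr_0[\tau\le t]+T^{-\Omega(1)}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:monotone}}\label{sec:monotone}

The claimed value is $(\frac12+o(1))k_T$.

\paragraph{Lower bound.}
Fix $\eta\in(0,1)$ and put $k=(1-\eta)k_T$. Let $[a]$ denote the point of $[0,k]$ nearest to $a$. Given a monotone linear Gaussian counter, add to its seed an independent uniform variable $\vartheta\in[0,k]$. Let $\tau$ be the first round with $a_t>\vartheta$. This is an alarm, and monotonicity gives $\pr_x[\tau\le t]=\E_x\big([a_t]\big)/k$ for every stream $x$ and round $t$.

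Theorem~\ref{thm:alarm} now provides $x$ and $t$ with $S_t(x)\ge k$ and $\E_x([a_t])\le\E_0([a_t])+kT^{-c}$. We always have $|a_t-S_t(x)|\ge k-[a_t]$ and $|a_t|\ge[a_t]$. Hence
\[
\E_x|a_t-S_t(x)|+\E_0|a_t|\ge k(1-T^{-c}).
\]
So in round $t$ the expected absolute error is at least $k(1-T^{-c})/2$, either on $x$ or on the zero stream. Since $\eta$ was arbitrary, the lower bound follows.

\paragraph{Upper bound.}
Let $Z$ be the noise of the square-root mechanism. Put $\sigma=\Psi_T/\mu$ and $k=\sigma\sqrt{2\ell}\le(1+o(1))k_T$, and output
\[
a_t=\max_{r\le t}(S_r+Z_r)-k/2 .
\]
This counter is monotone and linear Gaussian. With $Z^*=\max_{r\le T}Z_r$ we have $Z_t-k/2\le a_t-S_t\le Z^*-k/2$. Thus $|a_t-S_t|\le k/2+|Z_t|+(Z^*-k)_+$. For $u\ge0$, a union bound gives
\[
\pr[Z^*>k+u]\le Te^{-(k+u)^2/(2\sigma^2)}\le e^{-u^2/(2\sigma^2)},
\]
so $\E(Z^*-k)_+^2\le2\sigma^2$. The fixed-round error is therefore at most $k/2+3\sigma\le(\frac12+o(1))k_T$.\qed

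\begin{proof}[Proof of Corollary~\ref{cor:linfty}]
Let $\tau$ be the first round in which the output exceeds $(1-\eta)k_T$. Theorem~\ref{thm:alarm}, applied with $\eta/2$, gives $x$ and $t$ with $S_t(x)>(1-\eta)k_T$. Then $\pr_x[\tau\le t]\ge\pr[Z_t\ge0]\ge\frac12$. It follows that $\pr[\norm Z_\infty>(1-\eta)k_T]\ge\pr_0[\tau\le t]\ge\frac12-T^{-c}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{sec:counter}

In this section asymptotic notation depends only on $\mu$. We use the parameters
\[
\nu=\frac{\mu}{(\ln\ell)^{1/6}},\qquad \mu_1=\sqrt{\mu^2-\nu^2},\qquad \kappa=\frac{\nu\sqrt{\ln\ell}}4,\qquad \lambda=\ell^{1/3},\qquad D=\frac\ell\kappa=\frac{4\ell}{\mu(\ln\ell)^{1/3}} .
\]
Note that $\kappa\to\infty$. The partition gets the privacy budget $\nu$, and the square-root mechanism gets $\mu_1$.

\subsection{A monitor}

A \emph{monitor} reads at most $T$ bits. At the start it draws a threshold $\theta$ with the Laplace density $\frac1{2\lambda}e^{-|\theta-D|/\lambda}$. Let $c_n$ be the number of ones among its first $n$ bits, and put
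\[
G_n=\frac1\kappa\ln\sum_{r=1}^ne^{\kappa c_r},\qquad G_0=-\infty .
\]
The monitor \emph{fires} at the first $n$ with $G_n\ge\theta$, and it is \emph{active} until then. The sequence $G_n$ increases, and $c_n\le G_n\le c_n+D$ for $n\ge1$. This has three consequences.
\begin{enumerate}
\item[(M1)] If the monitor is active after $n\ge1$ bits, then $c_n<\theta$.
\item[(M2)] If $\theta>D$, the monitor cannot fire before it has read a one.
\item[(M3)] Given that it is active after $n\ge0$ bits, the probability that it reads at least $2D$ further ones and remains active is at most $e^{-D/\lambda}$.
\end{enumerate}
For (M3), the probability in question is at most $\pr[\theta>c_n+2D]/\pr[\theta>c_n+D]=e^{-D/\lambda}$.

\begin{lemma}\label{lem:monitor}
Consider two inputs that differ only in bit $p$, and condition on the monitor being active after $p-1$ bits. The two conditional laws of the firing time, which may be $\infty$, are within a factor $e^{\kappa+1/\lambda}$ of each other. Their total variation distance is at most $1/\lambda$.
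\end{lemma}
\begin{proof}
Let $G_n$ and $G_n'$ belong to the inputs with bit $p$ equal to $0$ and $1$, respectively. Put $z_0=G_{p-1}=G'_{p-1}$. In both cases the conditioning is on $\theta>z_0$. Let $\rho$ be the conditional density of $\theta$. For $n\ge p$ we have $G'_n=\Gamma(G_n)$, where
\[
\Gamma(z)=\frac1\kappa\ln\big(e^{\kappa(z+1)}-(e^\kappa-1)e^{\kappa z_0}\big).
\]
The map $\Gamma$ is an increasing bijection of $(z_0,\infty)$. It satisfies $z\le\Gamma(z)\le z+1$, and its derivative $e^{\kappa(z+1-\Gamma(z))}$ lies in $[1,e^\kappa]$.

Running the monitor on the second input with threshold $\theta$ gives the same firing time as running it on the first with threshold $\Gamma^{-1}(\theta)$. The latter threshold has density $\widetilde\rho(z)=\rho(\Gamma(z))\Gamma'(z)$. Since $\ln\rho$ is $(1/\lambda)$-Lipschitz on $(z_0,\infty)$,
\[
e^{-1/\lambda}\le\widetilde\rho(z)/\rho(z)\le e^{\kappa+1/\lambda}.
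\]
This proves the first claim. The left inequality alone gives $\int(\rho-\widetilde\rho)_+\le1-e^{-1/\lambda}\le1/\lambda$, which proves the second.
\end{proof}

\subsection{The counter}

The counter has three parts.
\begin{enumerate}
\item \textbf{Partition.} The stream is cut into consecutive segments. Each segment starts two independent monitors. The $1$-monitor reads the bits $x_i$ of the segment, and the $0$-monitor reads their complements. The segment is completed in the round in which the later of the two fires. Let $I(t)$ be the number of segments completed by the end of round $t$. Let $t_i$ be the last round of segment $i$, with $t_0=0$ and $S_0=0$.

\item \textbf{Estimate.} The sums of the completed segments are fed to the square-root mechanism with horizon $T$ and parameter $\mu_1$. It returns $S_{t_i}+Z_i$ when segment $i$ is completed. In round $t$, with $i=I(t)$, put
\[
y_t=S_{t_i}+Z_i+(t-t_i)\cdot\mathbf 1[\text{the $1$-monitor of segment $i+1$ has fired by round $t$}].
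\]

\item \textbf{Output.} Set $a_t=a_{t-1}+\mathbf 1[y_t\ge a_{t-1}+\frac12]$. This is greedy tracking as in~\cite{CSS}.
\end{enumerate}
The counter is online and consistent by construction.

\begin{lemma}
For large $T$ the counter is $\mu$-GDP.
\end{lemma}
\begin{proof}
Let $\Pi$ record which monitors fire in which rounds. Take two streams that differ in round $p$. The part of $\Pi$ before round $p$ has the same law on both, so we condition on it. This fixes the start of the segment that contains $p$, and which of its monitors are active. The thresholds of these monitors are independent and conditioned as in Lemma~\ref{lem:monitor}. Given their firing times, the rest of $\Pi$ has the same law on both streams, because later segments start after $p$.

So the two laws of $\Pi$ are within a factor $e^{\epsilon_0}$ of each other, where $\epsilon_0=2\kappa+2/\lambda$. Their total variation distance is at most $2/\lambda$.

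For $\epsilon\ge\epsilon_0$ the first fact makes $\Pi$ $(\epsilon,0)$-private. For $0\le\epsilon<\epsilon_0$ the second makes it $(\epsilon,2/\lambda)$-private. In the latter case $\epsilon+1\le3\kappa$ for large $T$, and \eqref{eq:delta} gives
\[
\delta_\nu(\epsilon)\ge\tfrac12\,\pr[\nu g\ge\epsilon+1]\ge\tfrac12\,\pr\big[g\ge\tfrac34\sqrt{\ln\ell}\,\big]=\ell^{-9/32-o(1)}\ge2\ell^{-1/3}=2/\lambda .
\]
Hence $\Pi$ is $\nu$-GDP.

Now fix a value of $\Pi$, and pad the list of completed segment sums with zeros to length $T$. Changing one bit changes at most one entry of this list, by $1$. So the square-root mechanism on this list is $\mu_1$-GDP. Its output and $\Pi$ are jointly $\mu$-GDP by composition, and they determine all $a_t$.
\end{proof}

\subsection{Accuracy}

Fix the stream. Write $e_t=y_t-S_t=Z_{I(t)}+d_t$, with $y_0=e_0=d_0=0$. If $t=t_{I(t)}$, then $d_t=0$. Otherwise there are two cases. If the $1$-monitor of the open segment is active, then $-d_t$ is the number of ones in that segment so far. If it has fired, then the $0$-monitor is active and $d_t$ is the number of zeros so far. Thus
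\begin{equation}\label{eq:d}
\text{$|d_t|$ is zero or is the count of a monitor that is active after round $t$.}
\end{equation}

Let $N^b(r,t]$ be the number of bits equal to $b$ in rounds $r+1,\dots,t$.

\begin{lemma}\label{lem:track}
For every $t$,
\[
\min_{0\le r\le t}\big(e_r+N^0(r,t]\big)-\tfrac12\ \le\ a_t-S_t\ \le\ \max_{0\le r\le t}\big(e_r-N^1(r,t]\big)+\tfrac12 .
\]
\end{lemma}
\begin{proof}
Let $r\le t$ be the last round in which the output increased, or $0$ if there is none. Then $a_t=a_r\le y_r+\frac12$, which gives the upper bound. Next let $r\le t$ be the last round in which it did not increase, or $0$ if there is none. Then $a_t=a_r+t-r\ge y_r-\frac12+t-r$, which gives the lower bound.
\end{proof}

\paragraph{The error over all rounds.}
Let $\sigma=\Psi_T/\mu_1$. Draw the thresholds for an infinite sequence of segments in advance. Let $Y$ be the sum of $\max_{i\le T}|Z_i|$ and the largest absolute value of a threshold in the first $T$ segments. By \eqref{eq:d} and (M1), $|e_r|\le Y$ for all $r$. Lemma~\ref{lem:track} then gives
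\begin{equation}\label{eq:global}
\max_t|a_t-S_t|\le Y+\tfrac12 .
\end{equation}
By \eqref{eq:sqrt} and a union bound, for every $u\ge0$,
\begin{equation}\label{eq:tail}
\pr\big[Y>\sigma\sqrt{2(\ell+u)}+D+\lambda(\ell+u)\big]\le4e^{-u}.
\end{equation}
Taking $u=\ln\ell$ proves the last claim of Theorem~\ref{thm:counter}. The same tail bound shows that $\E Y^4=O(\ell^6)$.

\paragraph{The error in a fixed round.}
Call a probability \emph{negligible} if it is $O(\ell^{-C})$ for every constant $C$, uniformly over streams and rounds. Note that $e^{-D/\lambda}$ is negligible.

\begin{lemma}\label{lem:local}
For each fixed $t$, we have $|a_t-S_t-Z_{I(t)}|\le5D+\frac12$ except with negligible probability.
\end{lemma}
\begin{proof}
Let $r^*$ be the least $r\ge0$ such that $N^b(r,t]\le\ell^2$ for some $b\in\{0,1\}$, and fix such a $b$. Both are determined by the stream, and $r^*<t$. Put $i^*=I(r^*)$ and $n=\lfloor\ell^3\rfloor$. Each of the following four statements fails with negligible probability.

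\emph{(1) We have $I(t)\le i^*+n$, and all thresholds of segments $i^*+2,\dots,i^*+n+1$ are at most $2D$.}
The event $\{i^*=i\}$ depends only on the thresholds of the first $i+1$ segments. So the thresholds of the $n$ listed segments are independent and have their original law. A union bound shows that they are all at most $2D$, up to a negligible probability. Each exceeds $D$ with probability $\frac12$. By Hoeffding's inequality, more than $\ell^2$ of these $b$-monitors have a threshold above $D$, again up to a negligible probability. The listed segments all start after round $r^*$. If they were all completed by round $t$, then (M2) would give $N^b(r^*,t]>\ell^2$, which is false.

\emph{(2) Each monitor of segment $i^*+1$ has count below $4D$ whenever it is active after a round $r\ge r^*$.}
Fix $b'\in\{0,1\}$. Let $r'$ be the largest $r$ with $N^{b'}(r,r^*]\ge2D$, if there is one. Suppose that the $b'$-monitor of this segment is active after round $r^*$ and has count at least $2D$. Then it was the active $b'$-monitor at the start of round $r'+1$, and it has since read at least $2D$ of its ones without firing. The round $r'$ is deterministic. Conditioning on the firing times up to $r'$ and using (M3), we see that this has probability at most $e^{-D/\lambda}$. Applying (M3) in the same way at $r^*$ bounds the probability that the monitor survives $2D$ further ones.

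\emph{(3) We have $|Z_i-Z_{I(t)}|\le D$ for all $i\ge0$ with $I(t)-n\le i\le I(t)$.}
The noise $Z$ is independent of $I(t)$. Given $I(t)$, each difference is a centered Gaussian with variance $O(\ell\ln\ell)$ by \eqref{eq:sqrt}. Since $D=\ell^{1-o(1)}$, a union bound suffices.

\emph{(4) We have $Y\le\ell^2/2$.} This is \eqref{eq:tail} with $u=\ell$.

Assume all four. For $r^*\le r\le t$, statements (1) and (2), together with \eqref{eq:d} and (M1), give $|d_r|\le4D$. By (1) and (3) we then have $|e_r-Z_{I(t)}|\le5D$. For $r<r^*$, statement (4) and the choice of $r^*$ give
\[
|e_r-Z_{I(t)}|\le2Y\le\ell^2<\min\{N^0(r,t],\,N^1(r,t]\}.
\]
Substituting these two bounds into Lemma~\ref{lem:track} proves the claim.
\end{proof}

Let $F$ be the exceptional event in Lemma~\ref{lem:local}. By \eqref{eq:global} and the Cauchy--Schwarz inequality,
\[
\E\big[(a_t-S_t)^2\mathbf 1_F\big]\le\big(\E(Y+\tfrac12)^4\cdot\pr[F]\big)^{1/2}=o(1).
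\]
Since $Z$ is independent of $I(t)$, we have $\E Z_{I(t)}^2\le\sigma^2$. The triangle inequality now gives
\[
\big(\E(a_t-S_t)^2\big)^{1/2}\le\sigma+5D+1\le\frac{2+\ell/\pi}{\mu\sqrt{1-(\ln\ell)^{-1/3}}}+\frac{20\,\ell}{\mu(\ln\ell)^{1/3}}+1 .
\]
The right-hand side is $\big(\frac1\pi+O((\ln\ell)^{-1/3})\big)\ell/\mu$. This completes the proof of Theorem~\ref{thm:counter}.\qed

\section{Conclusion}

We asked whether the fine-grained accuracy of the square-root factorization survives when the count may not decrease. For fixed $\mu$ and long streams there are three findings.

(1) Among monotone linear Gaussian counters, the square-root factorization with a shifted running maximum is optimal, including the leading constant. Its fixed-round error has order $\ln^{3/2}T$.

(2) The $\ell_\infty$ bound of~\cite{FHU} has the best leading constant of any Gaussian factorization mechanism.

(3) If the same noise is indexed by privately chosen segments instead of by rounds, the output can be made consistent while both leading constants are kept.

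We do not know whether Theorem~\ref{thm:alarm} extends, with some constant, to all data-independent noise distributions. We also leave open how far the lower-order term in Theorem~\ref{thm:counter} can be reduced.

\end{document}
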